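# Why Teacher Endpoints Return to Their Own Data Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectified flows pair each training point with the noise vector that a pretrained teacher assigns to it. Höppe et al. (2026) observed that the closed-form flow of the training set sends this vector back to the same training point in more than 99.9% of cases, although the region of each point has Gaussian mass only $1/N$. We ask why this happens, and whether it persists as the dataset grows and the regions shrink. When the teacher is the exact flow of a log-concave distribution on $\mathbb R^d$, we prove that a mismatch has probability at most $C\omega^{-2/3}$ for **every** dataset size $N$. Here $C$ is universal, and $\omega$ is $\sqrt d$ times the correlation between a data point and its endpoint. The condition is also necessary: the accuracy tends to one uniformly in $N$ if and only if $\omega\to\infty$. The reason is that, along a teacher trajectory, the teacher's own data point is much more likely than a typical posterior sample. It wins the majority of the posterior weight before the other points can cause a collapse, and a majority is never lost.

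## 1 Introduction

A finite dataset gives rise to two flows. A teacher that generalises transports Gaussian noise to the data distribution, and its inverse supplies the couplings used for rectification (Liu et al., 2023). The closed-form flow transports the same noise to the $N$ training points, and so divides noise space into $N$ regions of equal mass.

Höppe et al. (2026) compared the two with a round trip. They encoded a training image with the teacher and decoded the endpoint with the closed-form flow. The original image came back in 99.95% of cases on CIFAR-10, 99.94% on CelebA and 100% on ImageNet. Their theory concerns a different quantity, the drift of the closed-form coupling, whose energy share scales as $\log N/d$. It leaves the matching accuracy unexplained.

This raises a natural question: is matching another consequence of $\log N\ll d$, or does it hold at every dataset size? Convergence of the empirical field does not settle this. More data bring the two fields closer, but also shrink the region that has to be hit. In one dimension the second effect wins, and the accuracy tends to zero.

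Our contributions are as follows:

- **Two capture criteria hold for every dataset** (Section 4). A point with a majority of the posterior weight keeps it. Each region also contains the normal cone of its point, up to a sharp margin of $\sqrt{2\log N}$.
- **Teacher endpoints are matched at every dataset size** (Section 5). For log-concave data we bound the mismatch probability by a function of the teacher's alignment alone. There is no assumption on the dimension, the covariance or $N$.
- **The alignment condition is necessary** (Section 6). Bounded alignment forces mismatches at some dataset size. Without log-concavity, large alignment is not sufficient.

## 2 Related Work

**Regions of the closed-form flow.** Wan et al. (2025), Baptista et al. (2025) and Pierret et al. (2026) prove that trajectories are captured by nearby data points once the noise is small relative to the separation of the dataset. Pierret et al. also show that the regions can be non-convex, and Bozorgnia (2026) compares them with Voronoi cells for three points. Our criteria need no separation and apply at any time.

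**Collapse.** Biroli et al. (2024) and George et al. (2025) locate the collapse transition in solvable models. Hunt et al. (2026) identify it with the time at which the mutual information reaches $\log N$. These works concern typical noisy observations. In the matching problem one training point is a function of the seed, and we must determine which point wins. We know of no earlier bound on the matching accuracy.

**Tools.** The exact teacher is the heat-flow map of Kim and Milman (2012). Our function $W$ and its evolution come from the entropy formula of Perelman (2002) and Ni (2004). We bound its variance with the inequality of Barthe and Klartag (2020). The posterior moment bounds are standard in stochastic localisation (Eldan, 2013), and the truncation of likelihood ratios is the soft-covering argument (Han and Verdú, 1993). Links between integrated denoising error and Gaussian correlation appear in Zadik's Bayesian approach to majorizing measures and in arXiv:2612.49174.

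## 3 Background

Let $\mu$ be the data distribution, with total variance $V$. For the Gaussian path $x_t=\alpha_tx_0+\sigma_tz$, put $u=\alpha_t/\sigma_t$ and $y_u=x_t/\sigma_t$. The probability-flow ODE becomes

$$
\frac{dy_u}{du}=m_u(y_u),\qquad m_u(y)=\mathbb E[x_0\mid ux_0+z=y].
$$

Noise corresponds to $u=0$ and data to $u=\infty$. If $y_0=G\sim\mathcal N(0,\mathrm{Id})$, then $y_u$ has the law of $ux_0+z$. Since $\mathbb E|y_u-um_u|^2\le d$, the limit $T(G)=\lim y_u/u$ exists, has law $\mu$, and lies within $\sqrt d/u$ of $y_u/u$ in $L^2$. We call $T$ the *exact teacher* and $G$ the *teacher endpoint* of $T(G)$.

Replacing $\mu$ by the empirical distribution of $X_1,\dots,X_N$ gives the closed-form flow $\hat y_u$, with posterior weights $w^l_u\propto e^{-|\hat y_u-uX_l|^2/2}$. The *region* $A_l$ is the set of seeds $\hat y_0$ for which $\hat y_u/u\to X_l$.

Take $X_1=T(G)$, and draw $X_2,\dots,X_N$ from $\mu$, independently of each other and of $G$. The *matching accuracy* and the *alignment* are

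$$
\mathrm{Acc}_N(\mu)=\mathbb P(G\in A_1),\qquad \omega(\mu)=\frac{\mathbb E\langle G,T(G)\rangle}{\sqrt V}.
$$

This is the experiment of Höppe et al. with an exact teacher and vanishing initialisation noise. Both quantities are invariant under translating and rescaling the data. Throughout, $c$ and $C$ denote positive universal constants.

## 4 Two capture criteria hold for every dataset

The first criterion decides the outcome of a trajectory at a finite time. All proofs are in Appendix A.

> **Proposition 4.1 (A majority is never lost).** Let $\ell_u=\log\frac{w^1_u}{1-w^1_u}$. If $\ell_u>0$ at some time $u$, then $\ell_v\ge(v/u)\,\ell_u$ for all $v\ge u$, and $\hat y_0\in A_1$.

The second can be checked on the seed alone.

> **Proposition 4.2 (Cone criterion).** If $\langle\hat y_0,X_1-X_l\rangle>\sqrt{2\log N}\,|X_1-X_l|$ for all $l\ge2$, then $\hat y_0\in A_1$.

The margin is asymptotically sharp. On the line, the region of the largest point begins at the Gaussian quantile of order $1-1/N$.

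Proposition 4.2 already explains matching for small datasets, whatever the distribution and the encoder. Suppose the data lie in a ball of radius $\varrho$ about the origin, and $G$ is any standard Gaussian endpoint independent of $X_2,\dots,X_N$. For $0<p<1$, a union bound gives

$$
\mathbb P(G\notin A_1)\le\mathbb P\Big(\langle G,X_1\rangle\le3\varrho\sqrt{2\log(N/p)}\Big)+p.
$$

In this regime every sufficiently aligned encoder passes the test. For large datasets the criterion is of no use, because a typical training point lies inside the convex hull of the others.

## 5 Teacher endpoints are matched at every dataset size

Our main result removes the restriction on $N$.

> **Theorem 5.1.** Let $\mu$ have a log-concave density on $\mathbb R^d$. Then $\omega(\mu)>0$, and for every $N\ge2$,
> $$1-\mathrm{Acc}_N(\mu)\le C\,\omega(\mu)^{-2/3}.$$
> If the covariance of $\mu$ is a multiple of the identity, then $1-\mathrm{Acc}_N(\mu)\le Cd^{-1/3}$.

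For $\mu=\mathcal N(0,\Sigma)$, the teacher is $T(G)=\Sigma^{1/2}G$, so $\omega=\operatorname{tr}\Sigma^{1/2}/\sqrt{\operatorname{tr}\Sigma}$. If the $n$-th eigenvalue is $n^{-a}$ with $a\ge0$, then $\omega$ diverges with $d$ exactly when $a\le2$. The theorem therefore covers spectra in which a few directions carry most of the variance.

### 5.1 The teacher's data point leads the collapse

Let $I(u)$ be the mutual information between $x_0$ and $ux_0+z$, and let $\mathrm{mmse}(u)$ be the mean squared error of $m_u$. Define

$$
S(u)=u\int_u^\infty\mathrm{mmse}(v)\,dv.
$$

Let $j_u(x)$ be the log-density of the posterior at $y_u$ with respect to $\mu$. For a posterior sample, the mean of $j_u$ is $I(u)$. The teacher's own point does better.

> **Proposition 5.2 (informal).** For log-concave $\mu$, the quantity $i_u=j_u(T(G))$ satisfies
> $$i_u\ge I(u)+\tfrac12S(u)-O\big(\sqrt{S(u)}\big).$$
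> When $S(u)$ is large, $i_u$ increases at rate at least about $S(u)/2$ per unit of $\log u$.

The formal statement is Proposition A.2.

The closed-form posterior compares $e^{i_u}$ with the sum of $e^{j_u(X_l)}$ over the other points. While $I(u)$ is well below $\log N$, this sum is close to $N$, and the other points reproduce the teacher's field. By Proposition 5.2, $i_u$ passes $\log N$ during this period. The teacher's point then holds a majority, and Proposition 4.1 applies.

The main work is to make this comparison uniform. Sampling errors made at high noise are amplified over arbitrarily many scales, and no estimate may involve $d$.

## 6 The alignment condition is necessary

> **Proposition 6.1.**
> 1. For every $\omega_0$ there are $N$ and $p>0$ such that every log-concave density with $\omega\le\omega_0$, in any dimension, has $\mathrm{Acc}_N\le1-p$.
> 2. Every log-concave density on $\mathbb R$ has $\mathrm{Acc}_N\le C/\sqrt N$.
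> 3. Without log-concavity, $\omega$ can be arbitrarily large while $\mathrm{Acc}_N$ is arbitrarily small for some $N$.

Together with Theorem 5.1, part 1 gives a characterisation. For any sequence of log-concave densities $\mu_n$,

$$
\boxed{\ \inf_N\mathrm{Acc}_N(\mu_n)\to1\quad\Longleftrightarrow\quad\omega(\mu_n)\to\infty.\ }
$$

## 7 Conclusion

We asked why the closed-form flow returns teacher endpoints to their own data points. For log-concave data, alignment alone decides whether this happens at all dataset sizes. No condition on $\log N/d$ is needed.

The cosine similarities reported by Höppe et al. give $\sqrt d\cos(x_0,x_1)\approx13$, $12$ and $23$ on their three datasets, which are rough proxies for $\omega$. Our result identifies a mechanism but does not certify their numerical accuracy: images are not log-concave, trained teachers are not exact, and our constants are large. The optimal rate in $\omega$ remains open.

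## A Proofs

We use the following published results.

- **(T1)** If a density is $e^{-\phi}$ with $\phi-|\cdot|^2/2$ convex, then $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. Moreover, $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2/2}$ for 1-Lipschitz $f$ (Bakry et al., 2014).
- **(T2)** A seminorm $f$ of a log-concave vector satisfies $\mathbb P(f>t\|f\|_{L^2})\le2e^{-ct}$ (Borell, 1974).
- **(T3)** Under a log-concave density, let $f$ be smooth with $f,\nabla f\in L^2$ and $\mathbb E\nabla f=0$. Then $\operatorname{Var}f\le\sum_n\|\partial_nf\|_{H^{-1}}^2$, where $\|h\|_{H^{-1}}=\sup\{\mathbb E[h\phi]:\mathbb E|\nabla\phi|^2\le1\}$ (Barthe and Klartag, 2020).
- **(T4)** A log-concave density with identity covariance is bounded by $C^d$ (Klartag and Lehec, 2025). We need this only for the last sentence of Theorem 5.1.

### A.1 Identities along a trajectory

Here the prior $\nu$ may be $\mu$ or an empirical distribution. Write $\mathsf P$ for the posterior average at $(u,y)$, and define

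$$
U=-\log\int e^{-|y-ux|^2/2}\,\nu(dx),\qquad j(x)=U-\tfrac12|y-ux|^2,
$$

$$
R=y-um,\qquad \xi(x)=u(x-m),\qquad K=\mathsf P[\xi\xi^\top],\qquad \kappa=\operatorname{tr}K,
$$

$$
\tau=\mathsf P[\xi|\xi|^2],\qquad B=KR-\tau,\qquad W=U-\tfrac12|R|^2-\kappa.
$$

Since $y-ux=R-\xi$, we have $j=W+\kappa+\langle R,\xi\rangle-|\xi|^2/2$. The relative entropy of the posterior with respect to the prior is therefore $D=\mathsf Pj=W+\kappa/2$.

For a fixed function $f$ of $x$, we have $\nabla_y\mathsf Pf=\operatorname{Cov}_{\mathsf P}(f,\xi)$. This gives

$$
\begin{gathered}
\nabla U=R,\qquad \nabla R=\mathrm{Id}-K,\qquad \nabla\kappa=\operatorname{div}K=\tau,\\
\nabla W=B,\qquad \nabla\tau=\operatorname{Cov}_{\mathsf P}(\xi\xi^\top,|\xi|^2)-2K^2.
\end{gathered}\tag{1}
$$

A dot denotes $u\frac d{du}$ along the flow, with $x$ fixed. From $u\partial_uU=\kappa-\langle R,um\rangle$ we obtain

$$
\dot U=\kappa,\qquad \dot j=\kappa+\langle R,\xi\rangle-|\xi|^2=j-W-\tfrac12|\xi|^2. \tag{2}
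$$

The derivative of $\mathsf Pf$ is $\operatorname{Cov}_{\mathsf P}(f,\dot j)$, so

$$
u\dot m=B,\qquad \dot R=-B,\qquad \dot\xi=\xi-B,\qquad \dot\kappa=2\kappa+\langle R,\tau\rangle-\operatorname{Var}_{\mathsf P}|\xi|^2. \tag{3}
$$

**Proof of Proposition 4.1.** For the empirical prior, $j(X_l)=\log(Nw^l)$. Write $w=w^1$ and $\xi_l=\xi(X_l)$. Substituting $W=D-\kappa/2$ into (2) gives

$$
(1-w)\dot\ell=\sum_{l\ge2}w^l\log\frac w{w^l}+\frac{\kappa-|\xi_1|^2}2.
$$

The sum is at least $(1-w)\ell$, because $w^l\le1-w$. Since $\sum_{l\ge2}w^l\xi_l=-w\xi_1$, Cauchy–Schwarz gives $\kappa\ge\frac w{1-w}|\xi_1|^2$. Hence $\dot\ell\ge\ell$ whenever $\ell\ge0$. This proves the growth bound. It follows that $w\to1$, $m\to X_1$ and $\hat y_u/u\to X_1$. ∎

**Proof of Proposition 4.2.** Translate so that $X_1=0$. Choose $a>\sqrt{2\log N}$ with $\langle\hat y_0,X_l\rangle\le-a|X_l|$ for all $l$. The displacement $r=\hat y_u-\hat y_0$ is a nonnegative combination of the $X_l$, so $\langle\hat y_0,r\rangle\le-a|r|$.

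By (2), $U$ is nondecreasing. Thus $|\hat y_0|^2/2\le U\le|\hat y_u|^2/2+\log N$, and

$$
|r|^2-2a|r|+2\log N\ge0.
$$

This excludes $|r|=a$. By continuity $|r|<a$ at all times, so $\hat y_u/u\to0$. ∎

### A.2 Dimension-free concentration

From now on $\mu$ is log-concave and centred, with $V=1$. All quantities of Section A.1 refer to $\mu$ and are evaluated on the teacher trajectory. Put

$$
X=T(G),\qquad \rho=\xi(X),\qquad i=j(X),\qquad k=\mathbb E\kappa=u^2\,\mathrm{mmse}(u).
$$

Define the average $(Hf)(u)=u\int_u^\infty f(v)v^{-2}\,dv$, so that $S=Hk$.

The posterior law of $\xi$ satisfies (T1). Applying it to linear and quadratic functions gives

$$
\begin{gathered}
0\preceq K\preceq\mathrm{Id},\qquad \operatorname{Var}_{\mathsf P}|\xi|^2\le4\kappa,\qquad |\tau|^2\le4\kappa,\\
\|\operatorname{Cov}_{\mathsf P}(\xi\xi^\top,f)\|_F^2\le4\operatorname{Var}_{\mathsf P}f.
\end{gathered}\tag{4}
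$$

The law of $y_u$ is proportional to $e^{-U}$, and $0\preceq\nabla^2U\preceq\mathrm{Id}$. Let $f$ be a locally Lipschitz vector field, with $f$ and $\nabla f$ of polynomial growth, and set $\delta f=\langle R,f\rangle-\operatorname{div}f$. Integration by parts gives $\mathbb E\delta f=0$ and

$$
\mathbb E(\delta f)^2=\mathbb E\langle f,\nabla^2Uf\rangle+\mathbb E\operatorname{tr}\big((\nabla f)^2\big)\le\mathbb E|f|^2+\mathbb E\|\nabla f\|_F^2. \tag{5}
$$

By (1),

$$
\langle B,f\rangle=\delta(Kf)+\operatorname{tr}(K\nabla f). \tag{6}
$$

Combining (1)–(3) with (6) for $f=R$ yields

$$
\dot\kappa=2\operatorname{tr}(K-K^2)+\delta\tau,\qquad \dot W=\operatorname{tr}K^2+\delta(KR)-\delta\tau. \tag{7}
$$

We have $\mathbb ED=I$, $\mathbb EU=I+d/2$ and $\mathbb EW=I-k/2$. Taking expectations in (2) and (7), and using $S=Hk$, gives

$$
\dot I=k,\qquad 0\le\dot k\le2k,\qquad \dot S=S-k\in[0,S],\qquad HI=I+S. \tag{8}
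$$

The first identity is the I-MMSE relation (Guo et al., 2005). In particular, $k$ and $S$ are nondecreasing, while $k/u^2$ and $S/u$ are nonincreasing.

We collect all fluctuations in one process,

$$
\mathcal E=|W-\mathbb EW|+|\kappa-k|+|\delta(KR)|+|\delta\tau|+(\langle\rho,B\rangle-\kappa)_+,\qquad \bar{\mathcal E}=H\mathcal E.
$$

For $v\ge u$, both $\bar{\mathcal E}_v$ and $\int_u^v\mathcal E_s\,ds/s$ are at most $(v/u)\bar{\mathcal E}_u$.

Several differential identities below are integrated up to $u=\infty$. This is justified because, at fixed $d$, the variables $W$, $D$, $i$, $|\rho|^2$, $|B|^2$, $\delta(KR)$ and $\delta\tau$ have $L^1$ norm $O(\log u)$ for large $u$. The integrals thus converge absolutely almost surely, and the boundary terms vanish.

**Lemma A.1.** *We have $\mathbb E\bar{\mathcal E}_u^2\le CS(u)$. With $b^2=\langle R,KR\rangle$, we also have $b^2+|B|^2\le C(k+\mathcal E)$.*

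*Proof.* Equations (1), (4) and (5) give $\mathbb E(\delta\tau)^2\le Ck$. Since $\nabla(Kf)=K\nabla f+\operatorname{Cov}_{\mathsf P}(\xi\xi^\top,\langle f,\xi\rangle)$, they also give

$$
\mathbb E\,\delta(Kf)^2\le C\big(\mathbb E\langle f,Kf\rangle+k\operatorname{Lip}(f)^2\big). \tag{9}
$$

*The field $R$.* By (4) and (6), $b^2\le\delta(KR)+\kappa+2b\sqrt\kappa$, so $b^2\le2\delta(KR)+6\kappa$. Thus $\mathbb Eb^2\le6k$, and (9) gives $\mathbb E\,\delta(KR)^2\le Ck$. Since $|B|^2\le2b^2+8\kappa$, the second claim follows.

*The field $\rho$.* Because $\|\nabla m_v\|\le1/v$, Grönwall's inequality shows that $uX$ is a 1-Lipschitz function of $y_u$. Hence $\nabla\rho=J-K$ almost everywhere, with $\|J\|\le1$. Equation (6) then gives $\langle\rho,B\rangle\le\delta(K\rho)+\kappa$. By (3),

$$
\frac{|\rho_u|^2}{u^2}=|X-m_u|^2=2\int_u^\infty\langle\rho,B\rangle\,\frac{dv}{v^3}. \tag{10}
$$

Therefore $\mathbb E|\rho|^2\le2S$, and (9) gives $\mathbb E(\langle\rho,B\rangle-\kappa)_+^2\le CS$.

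*The function $W$.* Its $n$-th partial derivative is $\delta(K_n)$, where $K_n$ is the $n$-th column of $K$. This has mean zero and $H^{-1}$ norm at most $\|K_n\|_{L^2}$. By (T3), $\operatorname{Var}W\le\mathbb E\operatorname{tr}K^2\le k$.

*The function $\kappa$.* By (7), $\dot D=2D-2W+\delta(KR)-\delta\tau/2$. Hence

$$
D_u=u^2\int_u^\infty\Big(2W-\delta(KR)+\tfrac12\delta\tau\Big)\frac{dv}{v^3}.
$$

Minkowski's and Jensen's inequalities give $\|D-I\|_{L^2}\le C\,H\sqrt k\le C\sqrt S$. As $\kappa=2(D-W)$, we obtain $\operatorname{Var}\kappa\le CS$.

Altogether, $\|\mathcal E_v\|_{L^2}\le C\sqrt{S(v)}\le C\sqrt{S(u)v/u}$ for $v\ge u$. Averaging proves the first claim. ∎

### A.3 The lead of the teacher's point

**Proposition A.2 (formal version of Proposition 5.2).** *Almost surely, for all $u>0$ and $0<\eta\le1/2$,*

$$
I+\tfrac12S-\bar{\mathcal E}\le i\le I+\tfrac32S+2\bar{\mathcal E},\qquad |\rho|^2\le2S+2\bar{\mathcal E}, \tag{11}
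$$

$$
\max\big\{W-\mathbb EW,\ \kappa-k,\ \tfrac12S-\dot i\big\}\le C\big(\eta S+\bar{\mathcal E}/\eta\big). \tag{12}
$$

*Proof.* Integrating (2) at $x=X$ gives the exact identity

$$
i=HW+\tfrac12H|\rho|^2. \tag{13}
$$

By (8), $H(\mathbb EW)=I+S/2$, so $|HW-I-S/2|\le\bar{\mathcal E}$. Insert $\langle\rho,B\rangle\le k+\mathcal E$ into (10). This bounds $|\rho|^2$ by $2S+2\bar{\mathcal E}$, and Fubini's theorem gives the same bound for $H|\rho|^2$. This proves (11).

Let $f$ be $W$ or $\kappa$. By (7), $\dot f\ge-\mathcal E$ and $\mathbb E\dot f\le2k$. For $v\in[u,ue^\eta]$ it follows that

$$
f_u\le\mathbb Ef_u+C\eta S(u)+\mathcal E_v+2\bar{\mathcal E}_u.
$$

Averaging over $\log v$ proves the first two bounds in (12).

Since $k(v)/v^2$ is nonincreasing, (10) also gives, for $v\ge u$,

$$
u^2|\rho_v|^2/v^2\ge|\rho_u|^2-2k(u)\log(v/u)-2\bar{\mathcal E}_u.
$$

Average this uniformly over $v\in[u,2u]$ and use $2\int_1^2\log s\,ds<1$. The result is $H|\rho|^2\ge|\rho|^2-k-2\bar{\mathcal E}$. By (2) and (13),

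$$
\dot i=HW-W+\tfrac12\big(H|\rho|^2-|\rho|^2\big)\ge\tfrac12S-(W-\mathbb EW)-2\bar{\mathcal E}.
$$

This proves the last bound. ∎

Write $\bar S=S(1)$. Since $\mathrm{mmse}\le1$, we have $\int_0^\infty\mathrm{mmse}\le1+\bar S$ and $I(1)\le1/2$.

**Lemma A.3.** *We have $\bar S/2\le\omega\le\mathbb E|\langle G,X\rangle|\le C(1+\bar S)$ and $\mathbb P(\langle G,X\rangle\le\bar S/4)\le C/\bar S$.*

*Proof.* At $u=1$, let $\Lambda=|y|^2/2-U$. Jensen's inequality gives $\Lambda\ge-1/2$, and $\mathbb E\Lambda=1/2-I(1)$. By the definition of $i$,

$$
\langle G,X\rangle=i_1+\tfrac12|X|^2+\Lambda-\int_0^1\langle m_u,X\rangle\,du.
$$

The integral has $L^1$ norm at most 1. Hence $\omega\ge\mathbb Ei_1-I(1)\ge\bar S/2$ by (13), and $\mathbb E|\langle G,X\rangle-i_1|\le3$. The remaining claims follow from (11), Lemma A.1 and Markov's inequality. ∎

### A.4 Proof of Theorem 5.1

By Lemma A.3, it suffices to prove the bound $C\bar S^{-2/3}$ when $\bar S$ exceeds a universal constant. Let $L=\log(N-1)$.

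**Small datasets.** Suppose $L\le c_0\bar S^{2/3}$, and put $t=\log(N\bar S)$. By (T2), the Gaussian tail bound and Lemma A.3, with probability at least $1-C/\bar S$,

$$
\max_l|X_l|\le Ct,\qquad \max_{l\ge2}\frac{\langle G,X_l\rangle}{|X_l|}\le\sqrt{2t},\qquad \langle G,X_1\rangle\ge\bar S/4.
$$

Proposition 4.2 applies once $\bar S/4>Ct^{3/2}$. This holds for a small universal $c_0$, which we now fix.

**Large datasets.** Suppose $L>c_0\bar S^{2/3}$. Define $u_*$, $S_*$ and the gap $g$ by

$$
I(u_*)+\tfrac14S(u_*)=L,\qquad S_*=S(u_*),\qquad g(u)=L-I(u).
$$

Distinguishing $u_*\ge1$ from $u_*<1$ gives $\min(\bar S,L)\le S_*\le4L$. So both $L$ and $S_*$ are large.

By (8), $\dot I+\dot S=S$. For $u\le u_*$ we therefore have

$$
4g(u)\ge S_*\ge S(u)\ge k(u),\qquad 4g(u)\ge\int_u^{u_*}S\,\frac{dv}v,\qquad g(u/e)\le5g(u). \tag{14}
$$

**Step 1: a good event for the teacher.** Let $\eta$ be a small universal constant. The constants in Steps 1 and 2 do not depend on it. Let $\Omega$ be the event that $\bar{\mathcal E}_u\le\eta^2g(u)$ for all $u\le u_*$. It depends only on $G$.

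Put $a_n=u_*e^{-n}$ and $s_n=\sum_{l=0}^nS(a_l)$. On the block $[a_{n+1},a_n]$ we have $g\ge s_n/8$ by (14), and $\bar{\mathcal E}_u\le e\bar{\mathcal E}_{a_{n+1}}$. Lemma A.1 gives

$$
\mathbb P(\Omega^c)\le C\eta^{-4}\sum_{n\ge0}\frac{S(a_n)}{s_n^2}\le\frac{C\eta^{-4}}{S_*}.
$$

Work on $\Omega$ from now on. By (11) and (12), $|\rho|^2\le9g$ and $\kappa\le k+C\eta g$ for $u\le u_*$.

Let $u_\flat<u_*$ solve $g=4S$. For small $\eta$, (11), (12) and (14) give

$$
\begin{aligned}
&i\le L-g/2&&\text{on }(0,u_\flat],\\
&g\le4S_*,\quad \dot i\ge S/4\ge S_*/64&&\text{on }[u_\flat,u_*].
\end{aligned}\tag{15}
$$

They also give $\log(u_*/u_\flat)\le256$ and $i_{u_*}\ge L+S_*/5$.

Set $\beta=\sqrt{S_*}/1000$. There are unique times $u_-<u_+$ in $[u_\flat,u_*]$ with $i_{u_\pm}=L\pm\beta$, and

$$
h:=\log(u_+/u_-)\le0.128/\sqrt{S_*}. \tag{16}
$$

**Step 2: large likelihood ratios carry little posterior mass.** Fix $u\le u_*$ and write $g=g(u)$. We claim that

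$$
\mathsf P(j_u>L-g/2)\le2e^{-\eta^2g/4}. \tag{17}
$$

By (T1), the set of $x$ with $|\xi_u|>\sqrt\kappa+\eta\sqrt g$ has posterior mass at most $e^{-\eta^2g/2}$. Take $x$ outside this set, and let $v=ue^{\eta^2}$.

Lemma A.1 and Cauchy–Schwarz give $\int_u^v|B|\,ds/s\le C\eta\sqrt g$. By (3), $|\xi_s|^2\le k(u)+C\eta g$ for $s\in[u,v]$. By (12), $W_s\le I(u)-k(u)/2+C\eta g$ on the same interval. For small $\eta$ we conclude that

$$
W_s+\tfrac12|\xi_s|^2\le I(u)+g/4.
$$

Integrating (2) now gives

$$
j_v\ge j_u+(e^{\eta^2}-1)\big(j_u-I(u)-g/4\big).
$$

If $j_u>L-g/2=I(u)+g/2$, then $j_v\ge j_u+\eta^2g/4$. Since $\int e^{j_v}d\mu=1$, such $x$ have posterior mass at most $e^{-\eta^2g/4}$ at time $u$. This proves (17). We now fix $\eta$.

**Step 3: the other points reproduce the teacher's field.** Condition on $G$. For a Hilbert-valued function $f$, split according to whether $j\le L-g/2$. A variance bound on the first part, and (17) with Cauchy–Schwarz on the second, give

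$$
\mathbb E\Big\|e^{-L}\sum_{l\ge2}e^{j(X_l)}f(X_l)-\mathsf Pf\Big\|\le Ce^{-cg}\big(\mathsf P\|f\|^2\big)^{1/2}. \tag{18}
$$

We need such a bound uniformly in time and in a neighbourhood of the trajectory. In $\bigoplus_{p\ge0}(\mathbb R^d)^{\otimes p}$, set

$$
\Phi(\xi)=\big((2\xi)^{\otimes p}/p!\big)_p,\qquad \Psi(r)=\big((r/2)^{\otimes p}\big)_p.
$$

Then $\langle\Phi(\xi),\Psi(r)\rangle=e^{\langle\xi,r\rangle}$. The norm of $\Phi$ and the operator norm of its derivative are at most $2e^{2|\xi|}$. For $|r|\le1$, those of $\Psi$ are at most $C$.

Let $Z_u$ be the vector inside the norm in (18) for $f=\Phi(\xi)$. Its derivative $\dot Z_u$ is the corresponding vector for $f=\dot j\,\Phi(\xi)+\Phi'(\xi)(\xi-B)$. By (2), (T1), (T2) and $\kappa\le Cg$, both choices of $f$ satisfy

$$
\big(\mathsf P\|f\|^2\big)^{1/2}\le e^{C\sqrt g}(1+b+|B|).
$$

On each block, $\sup\|Z\|\le\int(\|Z\|+\|\dot Z\|)\,du/u$, and Lemma A.1 gives $\int(b+|B|)\,du/u\le C\sqrt{g(a_n)}$. Moreover, $g$ is large and varies by a factor of at most 5 on the block. Hence there is a universal $c_1\in(0,1/4]$ with

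$$
\mathbb E\sup_{[a_{n+1},a_n]}\|Z\|\le e^{-2c_1g(a_{n+1})}. \tag{19}
$$

Let $u_0=e^{-c_1L/16}$. Since $\bar S\le CL^{3/2}$, we have $S(u_0)\le u_0(1+\bar S)\le1$, and so $u_0<u_\flat$.

For $u\in[u_0/e,u_*]$ we have $\log(u_*/u)\le c_1g(u)/4$. Indeed, for $u\ge1$, (14) bounds the left side by $4g(u)/\bar S$. For $u<1$, the left side is at most $4L/\bar S+c_1L/16+1$, while $g\ge L-1/2$. Consequently,

$$
e^{-c_1g(u)}\le(u/u_*)^2e^{-c_1S_*/8}\qquad\text{on }[u_0/e,u_*]. \tag{20}
$$

By (19), (20) and a union bound, with conditional probability at least $1-Ce^{-cS_*}$ we have $\|Z_u\|\le e^{-c_1g(u)}$ on all of $[u_0,u_*]$. Define

$$
M(r)=\mathsf Pe^{\langle\xi,r\rangle},\qquad \hat M(r)=e^{-L}\sum_{l\ge2}e^{j(X_l)+\langle\xi(X_l),r\rangle}=M(r)+\langle Z,\Psi(r)\rangle.
$$

The function $\log M$ and its gradient vanish at zero. Its Hessian is $K$ evaluated at $y+r$, which lies between $0$ and $\mathrm{Id}$. Thus, for $|r|\le1$ and $u\in[u_0,u_*]$,

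$$
|\log\hat M(r)|\le1,\qquad |\nabla\log\hat M(r)|\le|r|+Ce^{-c_1g}. \tag{21}
$$

**Step 4: the initial segment.** Let $r_u=\hat y_u-y_u$, with both flows started at $G$. The probabilities in this step are unconditional.

By (T2), $\mathbb E\operatorname{tr}K^2\le u^4\mathbb E|X|^4\le Cu^4$. Then (7) gives $\mathbb E|m_u|^2=1-k/u^2\le Cu^2$. So $|y_{u_0}-G|\le Lu_0^2$ with probability at least $1-C/L$.

Also with probability at least $1-C/L$,

$$
\max_l|X_l|\le CL,\qquad \max_l|\langle G,X_l\rangle|\le L^3,\qquad \Big|\frac1N\sum_lX_l\Big|\le N^{-1/4}.
$$

Here we used Lemma A.3 for $\langle G,X_1\rangle$. On this event $|\hat y_u-G|\le CLu$, so $w_u^l=(1+O(u_0L^3))/N$ for $u\le u_0$. Since $N^{-1/4}\le u_0$, it follows that $|\hat y_{u_0}-G|\le CL^4u_0^2$.

By (14), $u_*\le e^{4L/\bar S}\le u_0^{-1/2}$. Therefore

$$
(u_*/u_0)|r_{u_0}|\le CL^4u_0^{1/2}\le Ce^{-cS_*}. \tag{22}
$$

**Step 5: the teacher's point gains the majority.** Assume all the events above. The closed-form weights are proportional to $e^{j(X_l)+\langle\xi(X_l),r\rangle}$. With $w=w^1$, this gives the exact equations

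$$
\ell=i-L+\langle\rho,r\rangle-\log\hat M(r),\qquad \dot r=w\rho+(1-w)\nabla\log\hat M(r). \tag{23}
$$

First consider $[u_0,u_-]$, for as long as $|r|\le10^{-5}$. By (15), (21) and $|\rho|\le3\sqrt g$, we have $\ell\le-g/3$ before $u_\flat$ and $\ell\le1-\beta/2$ afterwards. Grönwall's inequality, (20) and (22) yield

$$
|r_u|\le\frac u{u_0}|r_{u_0}|+\int_{u_0}^u\frac uv\big(w|\rho|+Ce^{-c_1g}\big)\frac{dv}v\le Ce^{-c\sqrt{S_*}}.
$$

The right side is below $10^{-5}$, so the estimate holds up to $u_-$.

Now consider $[u_-,u_+]$, where $|\rho|\le6\sqrt{S_*}$. While $|r|\le1$, we have $|\dot r-w\rho|\le2$. By (16),

$$
|r|\le Ce^{-c\sqrt{S_*}}+h\big(2+6\sqrt{S_*}\big)<1.
$$

Thus $|r|<1$ on the whole interval, and

$$
r_{u_+}=\int_{u_-}^{u_+}w\rho\,\frac{dv}v+O(S_*^{-1/2}).
$$

For $v$ in this interval, (3) and Lemma A.1 give $|\rho_v-\rho_{u_+}|\le1+C\sqrt{hS_*}\le CS_*^{1/4}$. Hence

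$$
\langle\rho_v,\rho_{u_+}\rangle\ge-\tfrac14|\rho_v-\rho_{u_+}|^2\ge-C\sqrt{S_*}.
$$

Using (16) again, $\langle\rho_{u_+},r_{u_+}\rangle\ge-C$. Equation (23) gives $\ell_{u_+}\ge\beta-C>0$, and Proposition 4.1 shows that $G\in A_1$.

The excluded events have total probability at most $C/S_*+C/L\le C\bar S^{-2/3}$.

**Isotropic data.** Here the covariance is $\mathrm{Id}/d$. By (T4), the differential entropy of $\mu$ is at least $-d\log(C\sqrt d)$. Adding independent noise does not decrease entropy, so $I(u)\ge d\log(cu/\sqrt d)$. On the other hand, $I(u)=\int_0^uv\,\mathrm{mmse}(v)\,dv\le u(1+\bar S)$. Taking $u=C\sqrt d$ gives $1+2\omega\ge1+\bar S\ge c\sqrt d$, which proves the last claim. ∎

### A.5 Proof of Proposition 6.1

**Part 1.** We show that, with probability bounded below, the other points form a cluster that outweighs $X_1$.

Let $Q=\int_0^\infty\mathrm{mmse}\le1+2\omega_0$. At $u=3200Q$ we have $\mathrm{mmse}(u)\le1/3200$ and $I(u)\le uQ$. By Markov's inequality, some posterior has total variance at most $1/800$, relative entropy at most $4uQ$, and a mean $\bar x$ with $|\bar x|\le2$. It gives mass at least $1/2$ to the ball $\mathcal B$ of radius $1/20$ about $\bar x$. The data-processing inequality then gives $\mu(\mathcal B)\ge q$, where $q>0$ depends only on $\omega_0$.

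By (T2) and the Paley–Zygmund inequality, $\mathbb P(|X_1-\bar x|\ge1/2)\ge c$. By Lemma A.3,

$$
\mathbb E\big[|\langle G,X_2-X_1\rangle|\ \big|\ X_2\in\mathcal B\big]\le C(1+\omega_0).
$$

Take $a$ to be a large universal multiple of $1+\omega_0$. For each $l\ge2$, the event

$$
|X_1-\bar x|\ge\tfrac12,\qquad X_l\in\mathcal B,\qquad \langle G,X_l-X_1\rangle\ge-a|X_l-X_1|
$$

then has probability at least $cq$. By conditional independence given $G$ and Jensen's inequality, all these events hold together with probability at least $(cq)^{N-1}$.

On this event, translate so that $X_1=0$. For $l,l'\ge2$ we have $|X_l-X_{l'}|\le|X_l|/4$, so $\langle X_l,X_{l'}\rangle\ge\frac34|X_l|^2$. As long as $w^1\le1/6$, the empirical posterior mean has inner product at least $\frac58|X_l|^2$ with $X_l$. Therefore

$$
\log(w^l/w^1)\ge-au|X_l|+\tfrac18u^2|X_l|^2\ge-2a^2.
$$

Choose $N>1+5e^{2a^2}$. Then $w^1$ starts below $1/6$ and never reaches it. A trajectory converging to $X_1$ would have $w^1\to1$, so $G\notin A_1$.

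**Part 2.** On the line both flows preserve order. Let $F$ be the Gaussian distribution function evaluated at $G$, which is uniform on $(0,1)$. A match requires exactly $\lfloor NF\rfloor$ of the other points to lie below $X_1$. Given $F$, their number is binomial with parameters $N-1$ and $F$. Each value has probability at most $C/\sqrt{NF(1-F)}$, and integrating over $F$ proves the claim.

**Part 3.** Let $\mu$ be the product of the uniform law on $\{\pm1\}^n$ and $\mathcal N(0,\sigma^2)$, with $\sigma\le1$. The teacher acts coordinatewise, so $\omega\ge c\sqrt n$. Fix the underlying random variables and let $\sigma\to0$.

On bounded intervals of $u$, the closed-form flow converges to that of the sampled cube vertices. Almost surely the latter selects a single vertex. While the first $n$ coordinates of $\hat y_u/u$ lie within $1/4$ of this vertex, the points above other vertices have total weight at most $Ne^{-cu^2}$, for large $u$ and small $\sigma$. The flow then points into this ball, so the bound persists.

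In the rescaled time $\sigma u$, the last coordinate therefore converges to the one-dimensional closed-form flow of the points above the selected vertex. Almost surely one of them gains a strict majority at a finite rescaled time. By Proposition 4.1, that point is the output for all small $\sigma$.

A match in the limit thus requires a one-dimensional match among the $N'$ points above the vertex of $X_1$. Here $N'-1$ is binomial with parameters $N-1$ and $2^{-n}$, so $\mathbb E[1/N']\le2^n/N$. By part 2,

$$
\limsup_{\sigma\to0}\mathrm{Acc}_N(\mu)\le C\sqrt{2^n/N}.
$$

Choosing $n$ large, then $N$ large, then $\sigma$ small proves the claim. ∎
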